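# Distribution Matching without Matched Second Moments: Optimal Loss Deviation Bounds under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution matching distills a dataset by aligning class-wise feature means. The recent DeDD analysis shows that its objective, corrected for label noise, bounds the loss deviation of a ridge probe. That theorem assumes that the distilled set already has the second-moment matrix of the real data, which is impossible once the set is smaller than the rank of that matrix. We determine what holds without this assumption. For every bounded encoder, we identify the optimal bound up to factors depending only on the ridge parameter $\lambda$. For a normalized backbone followed by a random ReLU layer with bias, the DeDD bound holds at every width and dimension after multiplication by $1+O(\lambda^{-1/2})$, and this factor is necessary. For neural tangent kernel regression on the distilled set, the optimal bound is the cube root of the matching loss. The upper bounds extend to sets learned from noisy labels under any invertible transition matrix.

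## 1 Introduction

Distribution matching (DM) (Zhao & Bilen, 2023) builds a small synthetic training set without training a model. It only asks that synthetic and real examples have similar class means under random encoders. Its justification therefore depends on whether a small matching loss $\mathcal L_{\rm DM}$ forces the models trained on the two sets to agree.

The DeDD paper (Anonymous, 2027) gives such a guarantee. Its Theorem 2 bounds the loss deviation of a ridge probe by a multiple of $\lambda^{-1}\sqrt{\mathcal L_{\rm DM}}$, and then replaces $\mathcal L_{\rm DM}$ by the expectation of a loss computed from noisy labels.

The guarantee has two limitations. First, it assumes that the synthetic and real feature second moments are equal, $\Sigma_{\mathcal S}=\Sigma_{\mathcal R}$. This fails whenever $|\mathcal S|<\operatorname{rank}\Sigma_{\mathcal R}$. The relaxation in Remark 4 of that paper adds a term of order $\lambda^{-2}\mathbb E\|\Sigma_{\mathcal S}-\Sigma_{\mathcal R}\|_{\rm op}$, which is left unrelated to the objective. Second, $\mathcal S$ is fixed before the data are drawn, so the theorem does not cover the set that the algorithm returns.

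Other work on compression for ridge regression controls second moments by adding the squared kernel to the objective (Grünewälder, 2022; Gong et al., 2024). In this paper, we keep the first-moment objective and find the best guarantee it supports. Our contributions are:

- *All encoders*: We characterize the optimal bound by matching inequalities (Theorem 1). For a fixed kernel, this gives a necessary and sufficient condition for a bound of order $\sqrt{\mathcal L_{\rm DM}}$ (Corollary 1).
- *ReLU encoders*: We remove the second-moment assumption at every width. The resulting bound is jointly optimal in the loss, the ridge parameter and the number of classes (Theorem 2).
- *Cross-architecture evaluation*: We find the exact rate when matching and training use kernels of different smoothness (Theorem 3).
- *Label noise*: The bounds hold with high probability for all distilled sets simultaneously (Corollary 3).

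## 2 Preliminaries

In this section, we define the matching loss and the deviation it should control, and then introduce noisy labels.

### 2.1 Dataset Distillation

Inputs lie in a separable metric space $\mathcal X$. The clean distribution $\mathcal R$ has $K\ge2$ classes, with priors $\pi_c>0$ and class-conditional laws $\mathcal R_c$. Let $\pi_{\max}=\max_c\pi_c$. A distilled set $\mathcal S$ is a finite labeled multiset, identified with its empirical distribution. As in Assumption 1 of DeDD, its class proportions are the $\pi_c$. We write $[x]$ for the unit mass at $x$.

An *encoder* is a random, jointly measurable, continuous map from $\mathcal X$ to a separable Hilbert space. Fixed feature maps and infinite-width limits are special cases. The *matching encoder* $\psi$ has a bounded mean kernel $k(x,z)=\mathbb E\langle\psi(x),\psi(z)\rangle$. For a signed measure $\nu$, define

$$\|\nu\|_k^2=\mathbb E\Big\|\int\psi\,d\nu\Big\|^2=\iint k\,d\nu\,d\nu,\qquad \mathcal L_{\rm DM}=\sum_{c=1}^K\|\mathcal S_c-\mathcal R_c\|_k^2 .$$

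The *evaluation encoder* $\varphi$ may differ from $\psi$. For $\mathcal A\in\{\mathcal R,\mathcal S\}$, the probe is $\Phi_{\mathcal A}(x)=(W^{\mathcal A})^\top\varphi(x)$, where $e_y$ is the one-hot label and

$$W^{\mathcal A}=\arg\min_W\ \mathbb E_{(x,y)\sim\mathcal A}\|W^\top\varphi(x)-e_y\|^2+\lambda\|W\|_{\rm F}^2 .$$

**Definition 1 (Deviation and Optimal Bound).** Let

$$\operatorname{Dev}(\mathcal S,\mathcal R)=\mathbb E_\varphi\sup_{x\in\mathcal X}\|\Phi_{\mathcal S}(x)-\Phi_{\mathcal R}(x)\|_2 .$$

For $\delta>0$, let $D(\delta)$ be the supremum of $\operatorname{Dev}(\mathcal S,\mathcal R)$ over all $K,\mathcal R,\mathcal S$ with $\mathcal L_{\rm DM}\le\delta^2$.

For an $L_\ell$-Lipschitz loss, the loss deviation studied in DeDD is at most $L_\ell\operatorname{Dev}$. Each of our lower bounds is witnessed by a fixed $1$-Lipschitz linear loss. In this notation, the proof of DeDD's Theorem 2 gives

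$$\operatorname{Dev}\le \frac{B\pi_{\max}}{\lambda}\sqrt{\mathcal L_{\rm DM}}\qquad\text{if }\varphi=\psi,\ \ \|\psi\|\le B,\ \ \Sigma_{\mathcal S}=\Sigma_{\mathcal R},\tag{1}$$

where $\Sigma_{\mathcal A}=\int\varphi\varphi^\top d\mathcal A$.

### 2.2 Dataset Distillation under Label Noise

Let $\tilde{\mathcal R}_j$ be the law of the inputs with observed label $j$. We assume that $\mathcal R_c=\sum_jA_{cj}\tilde{\mathcal R}_j$ for some matrix $A$. This holds in DeDD's one-versus-rest model, by its Proposition 1. It also holds for every invertible class-conditional transition matrix, including asymmetric flips outside that model.

We observe independent samples, with $n_j\ge1$ drawn from $\tilde{\mathcal R}_j$, and denote their empirical laws by $\hat{\mathcal R}_j$. Given any estimate $\hat A$, possibly computed from the same data, the decontaminated loss is

$$\hat{\mathcal L}(\mathcal S)=\sum_c\Big\|\mathcal S_c-\sum_j\hat A_{cj}\hat{\mathcal R}_j\Big\|_k^2 .$$

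The DeDD loss has this form, because its prototypes are linear combinations of observed class means.

## 3 Theoretical Analysis

In this section, we first characterize $D$ for arbitrary encoders, then obtain sharp rates for ReLU encoders and for cross-architecture evaluation, and finally return to noisy labels. All proofs are in Appendix A.

### 3.1 The Optimal Bound for Arbitrary Encoders

Let $r_x(z)=r(x,z)=\langle\varphi(x),\varphi(z)\rangle$ be the evaluation kernel, which is random if $\varphi$ is.

**Definition 2 (Product Modulus).** For a signed measure $\nu$, let

$$J_1(\nu)=\mathbb E\sup_z\Big|\int r_z\,d\nu\Big|,\qquad J_2(\nu)=\sup_x\,\mathbb E\sup_z\Big|\int r_xr_z\,d\nu\Big| .$$

Let $\omega(\delta)$ be the supremum of $J_1(\nu)+J_2(\nu)$ over differences $\nu$ of probability measures with $\|\nu\|_k\le\delta$.

The modulus involves no labels, training or regularization. It nevertheless determines the optimal bound.

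**Theorem 1 (Optimal Loss Deviation Bound).** *For any encoders with $\|\varphi\|\le1$, any $0<\lambda\le1$ and any $\delta>0$,*

$$\frac{\lambda^{3/2}}{432}\,\omega(\delta)\ \le\ D(\delta)\ \le\ \frac{9}{4\lambda^{3}}\,\omega(\delta).$$

An encoder with $\|\varphi\|\le B$ reduces to this case on replacing $\lambda$ by $\lambda/B^2$.

A *dot-product kernel* has the form $k(t)=\sum_na_nt^n$, where $t=\langle x,z\rangle$ on a unit sphere, $a_n\ge0$ and $\sum_na_n=1$. For such kernels, $\bar D$ and $\bar\omega$ denote the suprema of $D$ and $\omega$ over spheres of all dimensions. We write $(a*a)_n=\sum_{i=0}^na_ia_{n-i}$.

**Corollary 1 (Criterion for the Square-Root Bound).** *In Theorem 1, fix $\lambda$ and let $\varphi$ be non-random.*

*(a) $\sup_\delta D(\delta)/\delta<\infty$ if and only if all the functions $r_z$ and $r_xr_z$ lie, up to additive constants, in one bounded subset of the reproducing kernel Hilbert space (RKHS) of $k$.*

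*(b) If $r=k$ is a dot-product kernel, then $\sup_\delta\bar D(\delta)/\delta<\infty$ if and only if*

$$\sum_{n\ge1}\frac{(a*a)_n^2}{a_n}<\infty,$$

*where $0/0=0$ and $u/0=\infty$ for $u>0$.*

**Corollary 2 (Encoders with No Guarantee).** *For $0<\lambda\le1$, we have $\inf_{\delta>0}D(\delta)>0$ in each of the following cases.*

*(a) $k=r$ is the kernel of an infinitely wide ReLU layer without bias on the circle.*

*(b) $\varphi=\psi=(\psi_1(x_1),\psi_2(x_2))$ on $\mathcal X_1\times\mathcal X_2$ has norm at most $1$, and there are points $u,u',v,v'$ such that, with positive probability, both $\psi_1(u)\ne\psi_1(u')$ and $\psi_2(v)\ne\psi_2(v')$.*

**Remark 1.** Corollary 2 shows that the second-moment assumption cannot be deleted from (1) for all encoders. Part (b) models features with disjoint receptive fields. In contrast, the Gaussian kernel $e^{\gamma(t-1)}$ satisfies Corollary 1(b), with sum at most $e^\gamma$. It does so although $(a*a)_n/a_n$ is unbounded, so the criterion is strictly weaker than coefficientwise domination of $k^2$ by a multiple of $k$.

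### 3.2 Random ReLU Encoders

Let $h:\mathcal X\to\mathbb R^d$ be any backbone, random or pretrained, with $\|h(x)\|=1$. For $0<q<1$ and a width $m\ge1$, let

$$\varphi(x)=\psi(x)=\sqrt{2/m}\,\Big(\big(\sqrt q\,\langle w_i,h(x)\rangle+\sqrt{1-q}\,\zeta_i\big)_+\Big)_{i=1}^m,\tag{2}$$

where $w_i\sim\mathcal N(0,I_d)$, $\zeta_i\sim\mathcal N(0,1)$ and $h$ are independent.

Put $B^2=\mathbb E\sup_x\|\psi(x)\|^2$. The standard bound on the norm of a Gaussian matrix gives $B\le\sqrt2\,(1+2\sqrt{(d+1)/m})$.

**Theorem 2 (Sharp Bound for ReLU Encoders).**

*(a) **(Upper bound)** There is a constant $\Gamma$, depending only on $q$, such that for all $h,m,d,\lambda,\mathcal R,\mathcal S$,*

$$\operatorname{Dev}\le B\min\Big\{\frac{\pi_{\max}}{\lambda}\Big(1+\frac{\Gamma}{2\sqrt\lambda}\Big)\sqrt{\mathcal L_{\rm DM}},\ \sqrt{\frac{\pi_{\max}}\lambda}\Big\}.$$

*For $q=1/2$ one may take $\Gamma=4$.*

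*(b) **(Lower bound)** Let $q=1/2$ and let $h$ be the identity on the circle. For every even $K$, $\lambda\le1/400$ and $\delta>0$, there are a balanced $\mathcal R$ and a set $\mathcal S$ with one point per class such that $\mathcal L_{\rm DM}\le\delta^2$ and, for all sufficiently large $m$,*

$$\operatorname{Dev}\ge\frac1{130}\min\Big\{\frac{\delta}{K\lambda^{3/2}},\ \frac1{\sqrt{K\lambda}}\Big\}.$$

*(c) **(No normalization)** If only $\|h(x)\|\le H$ is assumed, part (a) holds with $\Gamma$ depending on $q,d,H$.*

**Remark 2.** In part (b), $B\le2$ for large $m$, so (a) and (b) agree up to an absolute constant. The correct dependence on the ridge parameter is thus $\lambda^{-3/2}$. The factor $\lambda^{-1}$ in (1) relies on the second-moment assumption, under which our proof also yields (1).

### 3.3 Cross-Architecture Evaluation

Distilled sets are often used to train models other than a probe on the matching encoder. Theorem 1 gives the exact cost of this change for kernels with power-law coefficients.

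**Theorem 3 (Cross-Architecture Rates).** *Let $k=\sum a_nt^n$ and $r=\sum c_nt^n$ be dot-product kernels, with $r$ non-random. Suppose that, for some $\alpha,\beta>0$ and all $n\ge1$,*

$$a_n\asymp n^{-1-\alpha},\qquad c_n\lesssim n^{-1-\beta},\qquad \sum_{j\ge n}c_j\gtrsim n^{-\beta}.$$

*Then, for fixed $0<\lambda\le1$ and $\delta\to0$,*

$$\bar D(\delta)\asymp\begin{cases}\delta,&\alpha<2\beta,\\ \delta\sqrt{\log(1/\delta)},&\alpha=2\beta,\\ \delta^{2\beta/\alpha},&\alpha>2\beta.\end{cases}$$

*In particular, let $\psi$ be the encoder (2), of any width, with $h$ the identity. Let $r$ be the neural tangent kernel (NTK) of a fully connected ReLU network of any fixed depth, as defined by Chen & Xu (2021) and scaled so that $r(1)=1$. Then $\bar D(\delta)\asymp\delta^{2/3}$.*

**Remark 3.** Training only the head gives a worst-case deviation of order $\mathcal L_{\rm DM}^{1/2}$. Training all layers in the kernel regime gives $\mathcal L_{\rm DM}^{1/3}$. Neither exponent deteriorates with the input dimension.

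### 3.4 Guarantees under Label Noise

For $0<\eta<1$, let $V=\sum_{c,j}A_{cj}^2/n_j$ and

$$\xi=\sqrt V\big(1+\sqrt{2\log(1/\eta)}\big)+\Big(\sum_c\Big(\sum_j|\hat A_{cj}-A_{cj}|\Big)^2\Big)^{1/2}.$$

**Corollary 3 (Guarantee for the Learned Set).** *Suppose $k(x,x)\le1$. With probability at least $1-\eta$ over the noisy sample, every $\mathcal S$ satisfies $\sqrt{\mathcal L_{\rm DM}}\le\hat{\mathcal L}(\mathcal S)^{1/2}+\xi$. The upper bounds above therefore apply with this value of $\delta$.*

*In particular, for the normalized encoder (2) with $q=1/2$, simultaneously for all $\mathcal S$, $\lambda>0$ and $L_\ell$-Lipschitz losses,*

$$\mathbb E_\psi\sup_{x,y}\big|\ell(\Phi_{\mathcal S}(x),y)-\ell(\Phi_{\mathcal R}(x),y)\big|\le\frac{L_\ell B\pi_{\max}}{\lambda}\Big(1+\frac2{\sqrt\lambda}\Big)\Big(\sqrt{\hat{\mathcal L}(\mathcal S)}+\xi\Big).$$

*If the classes are balanced and $\mathcal S$ minimizes $\hat{\mathcal L}$ among sets with $s$ points per class, the last factor is at most $\sqrt{K/s}+2\xi$.*

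## 4 Conclusion

We characterized how well first-moment matching controls a ridge probe when second moments are not assumed to agree. For random ReLU layers with bias, the square-root guarantee survives with a sharp $\lambda^{-3/2}$ dependence. For NTK regression it becomes a cube root, and for some natural encoders no guarantee exists.

The two sides of Theorem 1 differ by a power of $\lambda$, a gap that we close only for the encoders (2). We have not computed $\omega$ for the convolutional encoder in DeDD's experiments, and our results do not cover feature learning.

## A Proofs

### A.1 Proof of Theorem 1

Let $N_{\mathcal A}=\int\varphi(x)e_y^\top d\mathcal A$. For $v\in\mathbb R^K$, the function $f_{\mathcal A}=\langle v,\Phi_{\mathcal A}\rangle$ is the ridge fit to the scalar target $v_y$. The normal equation $(\Sigma_{\mathcal A}+\lambda)W^{\mathcal A}=N_{\mathcal A}$ gives

$$\lambda f_{\mathcal A}=\int(v_y-f_{\mathcal A}(x))\,r_x\,d\mathcal A(x,y).\tag{3}$$

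**Lemma 1 (Probe Identities).** *Fix the encoder, and let $\mathcal R,\mathcal S$ be any labeled distributions.*

*(a) $\|W^{\mathcal A}v\|^2\le\mathbb E_{\mathcal A}v_y^2/(4\lambda)$.*

*(b) $(\Sigma_{\mathcal S}+\lambda)(W^{\mathcal S}-W^{\mathcal R})=N_{\mathcal S}-N_{\mathcal R}-(\Sigma_{\mathcal S}-\Sigma_{\mathcal R})W^{\mathcal R}$.*

*(c) Let $\Delta=f_{\mathcal S}-f_{\mathcal R}$ and $\rho(z)=\int(v_y-f_{\mathcal R})\,r_z\,d(\mathcal S-\mathcal R)$. If $\|\varphi\|\le1$ and $\lambda\le1$, then*

$$\tfrac12\|\rho\|_\infty\le\|\Delta\|_\infty\le\tfrac32\lambda^{-3/2}\|\rho\|_\infty .$$

*Proof.* The normal equation gives $\lambda\|W^{\mathcal A}v\|^2=\mathbb E_{\mathcal A}[(v_y-f_{\mathcal A})f_{\mathcal A}]\le\mathbb E_{\mathcal A}v_y^2/4$, which is (a). Subtracting the two normal equations gives (b).

For (c), put $u=\int\Delta\varphi\,d\mathcal S$. Applying (b) to $v$ and pairing with $\varphi(z)$ yields

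$$\lambda\Delta(z)+\langle u,\varphi(z)\rangle=\rho(z).$$

Since $\|u\|\le\|\Delta\|_\infty$, the left inequality follows. Now multiply by $\Delta(z)$ and integrate against $\mathcal S$. With $s=\|\Delta\|_{L^2(\mathcal S)}$, we get $\lambda s^2+\|u\|^2\le s\|\rho\|_\infty$, so $\|u\|\le\|\rho\|_\infty/(2\sqrt\lambda)$. Substituting this in the display proves the right inequality. □

*Proof of Theorem 1.* By Lemma 1(a), $\|f_{\mathcal R}\|_\infty\le1/(2\sqrt\lambda)$ whenever $\max_c|v_c|\le1$.

**Step 1 (Upper bound).** Let $\|v\|=1$ and $\nu_c=\mathcal S_c-\mathcal R_c$. Then $|v_y-f_{\mathcal R}|\le\frac32\lambda^{-1/2}$. Substituting (3) for $f_{\mathcal R}$ in the definition of $\rho$ gives

$$\|\rho\|_\infty\le\sum_c\pi_c\Big(\sup_z\Big|\int r_z\,d\nu_c\Big|+\frac{3}{2\lambda^{3/2}}\int\sup_z\Big|\int r_xr_z\,d\nu_c\Big|\,d\mathcal R(x)\Big).$$

The right side does not depend on $v$. Since each $\|\nu_c\|_k\le\delta$, its expectation is at most $\frac32\lambda^{-3/2}\omega(\delta)$. Lemma 1(c) now gives the upper bound.

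**Step 2 (A hard instance).** Let $\nu=P-Q$ be a difference of probability measures with $\|\nu\|_k\le\delta$. Fix $x_0\in\mathcal X$ and a rational $0<\tau\le\lambda^{3/2}/8$. Use two classes $\pm1$ and the target $v_y=y$. Define

$$\mathcal R=(1-\tau)[x_0]\otimes\frac{3[+1]+[-1]}4+\tau Q\otimes\frac{[+1]+[-1]}2,\qquad \mathcal S^\pm=\mathcal R+\frac\tau2\,\nu\otimes[\pm1].$$

These are probability distributions with the same rational class proportions, each at least $1/4$. The matching loss of $\mathcal S^\pm$ is therefore at most $(2\tau\delta)^2<\delta^2$.

Although $\mathcal S^\pm$ need not be finite, we claim that $\operatorname{Dev}(\mathcal S^\pm,\mathcal R)\le D(\delta)$. Draw class-stratified samples of growing size from $\mathcal S^\pm$. Their errors in $\|\cdot\|_k$, in $N$ and in $\Sigma$ (Frobenius norm) tend to zero in mean square over the sample and the encoder. By Lemma 1(b), there is thus a sequence of finite sets along which the loss and the deviation both converge to those of $\mathcal S^\pm$. This proves the claim.

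The same continuity lets us mix a vanishing amount of a fully supported law into each $\mathcal R_c$. Hence the lower bound also holds when test inputs are restricted to the support of $\mathcal R$.

**Step 3 (Separating the residuals).** Write $f=f_{\mathcal R}$ and $D=D(\delta)$. The two residuals are

$$\rho^\pm(z)=\frac\tau2\int(\pm1-f)\,r_z\,d\nu .$$

Since $\|v\|=\sqrt2$, Lemma 1(c) gives $\mathbb E\|\rho^\pm\|_\infty\le3D$. Taking their difference and their sum,

$$J_1(\nu)\le\frac{6D}\tau,\qquad\mathbb E\sup_z\Big|\int f\,r_z\,d\nu\Big|\le\frac{6D}\tau.\tag{4}$$

**Step 4 (Isolating one kernel section).** Equation (3) reads

$$\gamma\,r_{x_0}=\lambda f+\tau\int f(x)\,r_x\,dQ(x),\qquad\gamma=(1-\tau)\big(\tfrac12-f(x_0)\big).\tag{5}$$

Here $\tau\|f\|_\infty\le\lambda/16$. Evaluating (5) at $x_0$ gives $|f(x_0)|\le|\gamma|/\lambda+1/16$. Hence

$$\frac12\le\frac87|\gamma|+\frac{|\gamma|}\lambda+\frac1{16},$$

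and so $|\gamma|\ge\lambda/5$ for every realization of the encoder.

Multiply (5) by $r_z$, integrate against $\nu$ and use (4). This gives

$$\frac15\,\mathbb E\sup_z\Big|\int r_{x_0}r_z\,d\nu\Big|\le\frac{6D}\tau+\frac1{16}J_2(\nu).$$

Take the supremum over $x_0$. Since $J_2(\nu)\le2$ is finite and $\frac15-\frac1{16}>\frac18$, we obtain $J_2(\nu)\le48D/\tau$. Thus $\omega(\delta)\le54D/\tau$. Letting $\tau\to\lambda^{3/2}/8$ finishes the proof. □

### A.2 Proofs of Corollaries 1 and 2

We use two facts about dot-product kernels $k=\sum a_nt^n$ and $r=\sum c_nt^n$.

*Moments.* Let $\nu$ have total mass zero, and put $M_n=\|\int x^{\otimes n}d\nu\|$. Then $M_0=0$, and $M_n$ is at most the total variation of $\nu$. Expanding the kernels gives

$$\|\nu\|_k^2=\sum_{n\ge1}a_nM_n^2,\qquad J_1(\nu)+J_2(\nu)\le\sum_{n\ge1}\big(c_n+(c*c)_n\big)M_n.\tag{6}$$

*Lifting.* Let $\mu$ be a finitely supported signed measure of mass zero on $[-1,1]$, with moments $\mu_n=\int s^nd\mu$. Take orthonormal vectors $e_0,\dots,e_L$. Let $\nu_L$ be the average over $1\le i\le L$ of the images of $\mu$ under $s\mapsto se_0+\sqrt{1-s^2}\,e_i$. Its total variation is at most that of $\mu$. Points with different indices $i$ have inner product $ss'$, so

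$$\lim_{L\to\infty}\|\nu_L\|_k^2=\sum_na_n\mu_n^2,\qquad\int G(\langle e_0,x\rangle)\,d\nu_L=\int G\,d\mu\quad\text{for every }G.\tag{7}$$

*Proof of Corollary 1.* (a) By Theorem 1 and scaling of $\nu$, the condition on $D$ is equivalent to a bound $|\int F\,d\nu|\le C\|\nu\|_k$ for all $\nu$ of mass zero and all $F\in\{r_z,r_xr_z\}$.

The RKHS condition implies this bound by Cauchy–Schwarz. Conversely, $\|\nu\|_k$ is the RKHS norm of $\int k(x,\cdot)\,d\nu(x)$. The Riesz theorem therefore gives $g$ of RKHS norm at most $C$ with $\int(F-g)\,d\nu=0$ for all such $\nu$. Taking $\nu=[u]-[u']$ shows that $F-g$ is constant.

(b) Sufficiency follows from (6), Cauchy–Schwarz and Theorem 1. For necessity, apply the bound of part (a), with a dimension-free $C$, to $F=k(\langle e_0,\cdot\rangle)^2$ and $\nu_L$. By (7),

$$\Big|\int k(s)^2d\mu\Big|\le C\Big(\sum_na_n\mu_n^2\Big)^{1/2}.$$

Hence there is $g\in\ell^2$ with $\int k^2d\mu=\sum_ng_n\sqrt{a_n}\,\mu_n$ for every such $\mu$. Take $\mu=[s]-[0]$ and compare Taylor coefficients. This gives $(a*a)_n=g_n\sqrt{a_n}$ for $n\ge1$, so the series converges. □

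The kernel of a ReLU layer is (Cho & Saul, 2009)

$$\kappa(t)=2\,\mathbb E[Z_+Z'_+]=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi,\qquad\kappa''(t)=\frac1{\pi\sqrt{1-t^2}},$$

where $Z,Z'$ are standard Gaussians with correlation $t$. Thus $\kappa(t)=t/2+\kappa_{\rm e}(t)$, where $\kappa_{\rm e}$ is even. Its coefficient of $t^n$, for even $n$, is positive and of order $(n+1)^{-5/2}$.

*Proof of Corollary 2.* By Theorem 1, it suffices to find a difference $\nu$ of probability measures with $\|\nu\|_k=0$ and $J_2(\nu)>0$.

(a) Let $\nu$ be the uniform law on the vertices of an equilateral triangle, minus the uniform law on their antipodes. It is odd and has zero first moment, so $\|\nu\|_\kappa=0$. The odd part of $\kappa(t)^2$ is $t\kappa_{\rm e}(t)$. At a vertex $x$, therefore,

$$\int r_x^2\,d\nu=\tfrac23\big(\kappa_{\rm e}(1)-\kappa_{\rm e}(1/2)\big)>0 .$$

(b) Let $\nu=\frac12([u,v]+[u',v']-[u,v']-[u',v])$. Both marginals vanish, so $\|\nu\|_k=0$. The operator $T=\int\psi\psi^\top d\nu$ has the off-diagonal block

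$$\tfrac12(\psi_1(u)-\psi_1(u'))(\psi_2(v)-\psi_2(v'))^\top,$$

which is nonzero with positive probability. Since $T$ is supported on the span of the four feature vectors, there are $x,z$ among the four points for which $\int r_xr_z\,d\nu=\langle\psi(x),T\psi(z)\rangle$ is nonzero with positive probability. □

### A.3 Proof of Theorem 2

**Lemma 2 (First Moments Control Second Moments).** *Write $\kappa(1-q+qt)=\sum_na_nt^n$. Then $a_n\asymp(n+1)^{-5/2}$ for all $n\ge0$. For the normalized encoder (2) and every finite signed measure $\nu$,*

$$\mathbb E\Big\|\int\psi\psi^\top d\nu\Big\|_{\rm F}^2\le\Gamma^2\|\nu\|_k^2,\tag{8}$$

*where $\Gamma$ depends only on $q$. For $q=1/2$ one may take $\Gamma=4$.*

*Proof.* **Step 1 (Reduction to coefficients).** Let $\kappa_2(t)=4\,\mathbb E[Z_+^2(Z'_+)^2]$. Gaussian integration by parts gives $\kappa_2'=8\kappa$, and $\kappa_2(1)=6$. Hence $\kappa_2(1-q+qt)=\sum_nb_nt^n$, with $0\le b_0\le6$ and $b_n=8qa_{n-1}/n$ for $n\ge1$.

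Condition on $h$, and put $M_n=\|\int h^{\otimes n}d\nu\|$. Separating the off-diagonal and diagonal entries of $\psi\psi^\top$ gives

$$\mathbb E\Big\|\int\psi\psi^\top d\nu\Big\|_{\rm F}^2=\sum_n\Big(\frac{m-1}m(a*a)_n+\frac{b_n}m\Big)M_n^2,\qquad\mathbb E\Big\|\int\psi\,d\nu\Big\|^2=\sum_na_nM_n^2 .$$

It suffices to bound $(a*a)_n/a_n$ and $b_n/a_n$ by $\Gamma^2$, and then average over $h$.

**Step 2 (General $q$).** Put $\varsigma=q/(2-q)$. The second derivative of $\kappa(1-q+qt)$ is

$$\frac{q^{3/2}}{\pi\sqrt{2-q}}\,P(t),\qquad P(t)=\big((1-t)(1+\varsigma t)\big)^{-1/2}=\sum_np_nt^n .$$

Summing a geometric series under the integral verifies that

$$p_n=\frac1\pi\int_0^\pi\Big(\frac{1-\varsigma}2+\frac{1+\varsigma}2\cos\theta\Big)^nd\theta .$$

This is the return probability of a lazy symmetric walk on $\mathbb Z$. It is positive for every $n$, and the local limit theorem gives $p_n\asymp(n+1)^{-1/2}$.

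For $n\ge2$, $a_n$ is a fixed multiple of $p_{n-2}/(n(n-1))$. Also $a_0,a_1>0$. Therefore $a_n\asymp(n+1)^{-5/2}$. It follows that $b_n\lesssim a_n$ and

$$(a*a)_n\le2\sum_{i\le n/2}a_ia_{n-i}\lesssim a_n .$$

**Step 3 ($q=1/2$).** The steps of the walk are now uniform on $\{-1,0,1\}$. Its law is symmetric and unimodal at every time, so $p_n$ is nonincreasing. The identity $(3-2t-t^2)P'=(1+t)P$ gives, for $n\ge2$,

$$3np_n=(2n-1)p_{n-1}+(n-1)p_{n-2}\ge3(n-1)p_{n-1}.$$

Thus $\binom n3a_n$ is nondecreasing. The first coefficients are

$$a_0=\frac13+\frac{\sqrt3}{2\pi},\quad a_1=\frac13,\quad a_2=\frac1{4\sqrt3\pi},\quad a_3=\frac{a_2}9,\quad a_4=\frac{a_2}{18},$$

and $\sum_{i\ge3}a_i=1-a_0-a_1-a_2<0.012$.

For $n\ge6$, the ratio $a_{n-i}/a_n\le\binom n3/\binom{n-i}3$ is at most $2$ for $i=1$ and at most $5$ for $i=2$. For $3\le i\le n/2$ it is at most $8(n-1)/(n-4)\le20$. We obtain the following upper bounds.

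| $n$ | $(a*a)_n/a_n$ | $b_n/a_n$ |
|---|---|---|
| $0$ | $a_0$ | $6/a_0$ |
| $1$ | $2a_0$ | $12a_0$ |
| $2$ | $2a_0+a_1^2/a_2$ | $8\pi/\sqrt3$ |
| $3$ | $2a_0+6$ | $12$ |
| $4$ | $2a_0+4/3+18a_2$ | $2$ |
| $5$ | $2a_0+5a_1+20a_2$ | $2$ |
| $\ge6$ | $2(a_0+2a_1+5a_2+0.24)$ | $4/(n-3)$ |

Every entry is below $16$. □

*Proof of Theorem 2(a).* Lemma 1(a) gives $\|W^{\mathcal A}\|_{\rm op}\le\frac12\sqrt{\pi_{\max}/\lambda}$, which proves the second bound in the minimum.

For the first, let $\nu_c=\mathcal S_c-\mathcal R_c$. The columns of $N_{\mathcal S}-N_{\mathcal R}$ are $\pi_c\int\psi\,d\nu_c$, so

$$\mathbb E\|N_{\mathcal S}-N_{\mathcal R}\|_{\rm F}^2\le\pi_{\max}^2\mathcal L_{\rm DM}.$$

By (8), Cauchy–Schwarz and $\sum_c\pi_c^2\le\pi_{\max}$,

$$\mathbb E\|\Sigma_{\mathcal S}-\Sigma_{\mathcal R}\|_{\rm F}^2\le\Gamma^2\Big\|\sum_c\pi_c\nu_c\Big\|_k^2\le\Gamma^2\pi_{\max}\mathcal L_{\rm DM}.$$

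Lemma 1(b) and Minkowski's inequality now give

$$\big(\mathbb E\|W^{\mathcal S}-W^{\mathcal R}\|_{\rm F}^2\big)^{1/2}\le\frac{\pi_{\max}}\lambda\Big(1+\frac\Gamma{2\sqrt\lambda}\Big)\sqrt{\mathcal L_{\rm DM}}.$$

By Cauchy–Schwarz, $\operatorname{Dev}$ is at most $B$ times the left side. □

*Proof of Theorem 2(b).* **Step 1 (Construction).** Choose an acute angle $\theta$ with $\sin\theta=\sqrt{2\lambda}$, and put

$$x_\pm=(\cos\theta,\pm\sin\theta),\qquad z_\pm=(0,\pm1),\qquad \tau=\min\{\lambda,\delta/\sqrt{2K}\}.$$

Give each class a sign $\sigma_c$, with half of the signs positive. Let

$$\mathcal S_c=[x_{\sigma_c}],\qquad\mathcal R_c=(1-\tau)[x_{\sigma_c}]+\tau[z_{\sigma_c}].$$

Since $0\le k\le1$, we have $\mathcal L_{\rm DM}\le2K\tau^2\le\delta^2$ at every width.

**Step 2 (Infinite width).** Let $\Psi$ be a feature map of $k(t)=\kappa((1+t)/2)$. Write $\Psi(x_\pm)=\bar u\pm u$ and $\Psi(z_\pm)=\bar v\pm v$. By reflection symmetry, $\bar u,\bar v$ are orthogonal to $u,v$. Using $k'\le1/2$, $a_1=1/3$ and $k(-1)=1/\pi$,

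$$\|u\|^2=\frac{1-k(\cos2\theta)}2\le\lambda,\qquad\langle u,v\rangle=\frac{k(\sin\theta)-k(-\sin\theta)}2\ge\frac{\sqrt{2\lambda}}3,\qquad\frac13\le\|v\|^2\le\frac12 .$$

For the target $\sigma_y$, the components of the weight along $\bar u,\bar v$ only increase the ridge objective. The weight trained on $\mathcal R$ therefore lies in the span of $u,v$ and solves

$$(T+\tau vv^\top)w=(1-\tau)u+\tau v,\qquad T=(1-\tau)uu^\top+\lambda .$$

Define

$$G_\tau=\frac{\langle u,v\rangle}{\|u\|^2+\lambda/(1-\tau)},\qquad\chi=\langle v,T^{-1}v\rangle\in\Big[\frac1{6\lambda},\frac1{2\lambda}\Big].$$

Applying $T^{-1}$ and pairing with $v$ gives $f_{\mathcal R}(z_+)=(G_\tau+\tau\chi)/(1+\tau\chi)$. Likewise $f_{\mathcal S}(z_+)=G_0\ge G_\tau$.

We have $G_\tau\ge\sqrt2/(9\sqrt\lambda)$. Since $\lambda\le1/400$, this gives $G_\tau-1\ge1/(10\sqrt\lambda)$. Also $\tau\chi\le1/2$. Hence

$$f_{\mathcal S}(z_+)-f_{\mathcal R}(z_+)\ge\frac{\tau\chi\,(G_\tau-1)}{1+\tau\chi}\ge\frac{\tau}{90\lambda^{3/2}}.$$

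**Step 3 (Finite width).** The predictions at the four points depend continuously on their Gram matrix, which converges almost surely to that of $k$ as $m\to\infty$. Since $\|\sigma\|=\sqrt K$, Fatou's lemma gives

$$\liminf_{m\to\infty}\operatorname{Dev}\ge\frac{\tau}{90\sqrt K\lambda^{3/2}}.$$

The claim follows from $90\sqrt2<130$. □

*Proof of Theorem 2(c).* Only (8) needs a new proof. Condition on $h$, and write $(\sqrt q\,h,\sqrt{1-q})=\rho u$ with $u\in\mathbb S^d$. Then $u$ lies in a cap $\{u_{d+1}\ge c\}$, where $c=c(q,H)>0$, and $\rho=\sqrt{1-q}/u_{d+1}$.

Let $\mu$ be the image of $\rho\,d\nu$ under $u$. By homogeneity of the ReLU,

$$\mathbb E\Big\|\int\psi\,d\nu\Big\|^2=\|\mu\|_\kappa^2\ge\|\mu\|_{\kappa_{\rm e}}^2 .$$

The coefficients of $\kappa^2$ and $\kappa_2$ are $O((n+1)^{-5/2})$. They are therefore dominated by those of $C(1+t)\kappa_{\rm e}(t)$, which gives

$$\mathbb E\Big\|\int\psi\psi^\top d\nu\Big\|_{\rm F}^2\le C\Big(\|\rho\mu\|_{\kappa_{\rm e}}^2+\sum_{i=1}^{d+1}\|u_i\rho\mu\|_{\kappa_{\rm e}}^2\Big).$$

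On spherical harmonics of even degree $l$, the eigenvalues of $\kappa$ are positive and of order $(l+1)^{-d-3}$ (Bach, 2017, Appendix D). The RKHS of $\kappa_{\rm e}$ is thus the even part of the Sobolev space $H^{(d+3)/2}(\mathbb S^d)$, with an equivalent norm.

The cap is disjoint from its antipode, so $\rho$ and $u_i\rho$ extend to smooth even functions on the sphere. Multiplication by such a function is bounded on this RKHS. By duality, each term on the right is at most $C(q,d,H)\|\mu\|_{\kappa_{\rm e}}^2$. Averaging over $h$ proves (8). □

### A.4 Proof of Theorem 3

*Proof.* By Theorem 1, it suffices to find the order of $\bar\omega$.

**Step 1 (Upper bound).** Splitting the convolution at $n/2$ shows that $(c*c)_n\lesssim n^{-1-\beta}$. In (6), apply Cauchy–Schwarz to the terms $n\le N$, and use $M_n\le2$ for the rest. This gives

$$\bar\omega(\delta)\lesssim\delta\Big(\sum_{n=1}^Nn^{\alpha-2\beta-1}\Big)^{1/2}+N^{-\beta}.$$

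If $\alpha<2\beta$, let $N\to\infty$. Otherwise take $N=\lceil\delta^{-2/\alpha}\rceil$.

**Step 2 (Lower bound).** For orthogonal unit vectors $x,z$, the measure $\nu=\frac\delta2([x]-[z])$ gives $\bar\omega(\delta)\ge\frac\delta2(1-c_0)$ for small $\delta$. Since $c_0<1$, this settles the case $\alpha<2\beta$.

Now let $\alpha\ge2\beta$. Put $\gamma=\alpha-\beta$, fix an integer $p>\gamma$, and let $N=2^I$ for an integer $I\ge1$. Define

$$\mu=\sum_{i=1}^I2^{(i-I)\gamma}\sum_{j=0}^p(-1)^j\binom pj\big[e^{-j/2^i}\big].$$

This measure has mass zero, and its total variation is bounded independently of $I$. Its moments satisfy

$$0\le\mu_n=\sum_{i=1}^I2^{(i-I)\gamma}\big(1-e^{-n/2^i}\big)^p\lesssim\min\{1,(n/N)^\gamma\}.$$

The last bound follows by splitting the sum at $2^i=n$ and using $p>\gamma$.

Let $\Lambda=1$ if $\alpha>2\beta$, and $\Lambda=I$ if $\alpha=2\beta$. Then

$$\sum_na_n\mu_n^2\lesssim N^{-2\gamma}\sum_{n=1}^Nn^{\alpha-2\beta-1}+N^{-\alpha}\lesssim\Lambda N^{-\alpha},$$

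$$\int r\,d\mu=\sum_nc_n\mu_n\gtrsim\sum_{i=1}^I2^{(i-I)\gamma}\sum_{n\ge2^i}c_n\gtrsim\Lambda N^{-\beta}.$$

Scale $\mu$ by a constant so that its total variation is at most $2$, and lift it by (7). The lifted measure is a difference of probability measures. Thus

$$\bar\omega(\delta_I)\gtrsim\Lambda N^{-\beta},\qquad\delta_I=C\sqrt\Lambda\,N^{-\alpha/2}.$$

The $\delta_I$ tend to zero with bounded consecutive ratios, $I\asymp\log(1/\delta_I)$ for large $I$, and $\bar\omega$ is nondecreasing. Both remaining lower bounds follow.

**Step 3 (The NTK).** Lemma 2 gives $\alpha=3/2$. Chen & Xu (2021, Section 3.2) show that the NTK of a ReLU network with at least one hidden layer has nonnegative coefficients $c_n=O(n^{-3/2})$, and that $1-r(t)\asymp\sqrt{1-t}$ as $t\uparrow1$. For $M\ge1$,

$$1-r(1-1/M)\le\frac1M\sum_{j<n}jc_j+\sum_{j\ge n}c_j\le\frac{C\sqrt n}M+\sum_{j\ge n}c_j .$$

Taking $M$ to be a large constant multiple of $n$ gives $\sum_{j\ge n}c_j\gtrsim n^{-1/2}$. Hence $\beta=1/2$, and $2\beta/\alpha=2/3$. □

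### A.5 Proof of Corollary 3

*Proof.* Let

$$Z^2=\sum_c\Big\|\sum_jA_{cj}(\hat{\mathcal R}_j-\tilde{\mathcal R}_j)\Big\|_k^2 .$$

Independence gives $\mathbb EZ^2\le V$. Replacing one sample with observed label $j$ changes $Z$ by at most $\frac2{n_j}(\sum_cA_{cj}^2)^{1/2}$. The squares of these bounds sum to $4V$. By McDiarmid's inequality, with probability at least $1-\eta$,

$$Z\le\sqrt V+\sqrt{2V\log(1/\eta)}.$$

Since $\|\hat{\mathcal R}_j\|_k\le1$, the triangle inequality shows that on this event

$$\big|\hat{\mathcal L}(\mathcal S)^{1/2}-\mathcal L_{\rm DM}(\mathcal S)^{1/2}\big|\le\xi\qquad\text{for every }\mathcal S .$$

The normalized encoder (2) has $k(x,x)=1$, so Theorem 2(a) gives the stated loss bound.

Finally, drawing $s$ clean points per class gives $\mathbb E\mathcal L_{\rm DM}\le K/s$. Some set of this size therefore has $\mathcal L_{\rm DM}\le K/s$. Comparing the minimizer with that set gives $\hat{\mathcal L}(\mathcal S)^{1/2}\le\sqrt{K/s}+\xi$. □

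## B Related Work

**Dataset Distillation.** The closest result is Theorem 2 of DeDD (Anonymous, 2027), from which we take the probe model and the decontaminated objective. Zhang et al. (2024) modify DM to capture higher moments. Chen & Selvan (2025) bound task-level discrepancy through a function class induced by the loss. Li et al. (2026) analyze the sampling error of DM and adopt the link from discrepancy to accuracy as an assumption. We derive a worst-case link from the unmodified objective to ridge predictions, together with converses. The concentration step in Corollary 3 is standard (Gretton et al., 2012), and the comparison with a minimizer appears for clean labels in Theorem 1 of Li et al. (2026).

**Stability of Kernel Regression.** Lemma 1(a) and (b) are standard. Cortes & Mohri (2014) bound changes in regularized regression by a discrepancy that, for the squared loss, compares second moments. Staib & Jegelka (2019) place products of Gaussian RKHS functions in the RKHS of a narrower kernel. Grünewälder (2022) and Gong et al. (2024) compress with a kernel containing $k^2$. These are sufficient conditions in a modified metric, whereas Theorem 1 is two-sided in the original one.

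**Products in Reproducing Kernel Spaces.** The condition $a*a\lesssim a$ in Lemma 2 is the classical subconvolutivity condition, used to construct kernel Hilbert algebras by Das & Giannakis (2019) and Giannakis et al. (2026). Comparing neural kernels through their Taylor coefficients follows Chen & Xu (2021). The lifting in (7) is a classical device for positive definite functions on spheres, and Theorem 2(c) rests on the spectral calculation of Bach (2017). To our knowledge, the characterization in Theorem 1, the criterion in Corollary 1, and the sharp rates in Theorems 2 and 3 are new.
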